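\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Fix}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\tr}{^\intercal}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\refop}{ref}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Null}{Null}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

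\title{Constraint-Independent Error Bounds for the\\ Douglas--Rachford Algorithm: A Rigidity Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear optimization, the Douglas--Rachford operator built from the projection onto the feasible polyhedron satisfies a local error bound whose constant does not depend on the problem data. We determine how far this phenomenon extends. Fix the step size and a proper closed convex function $g$ on $\R^n$, $n\ge2$, and let the linear constraints and a linear term in the objective vary. We prove that the error-bound constant stays bounded if and only if $g$ is affine, has a single point as its domain, or is strongly convex and smooth. Outside the first two cases we compute the worst-case constant and the worst-case linear rate exactly, and a single linear inequality suffices to approach them. In particular, a recently stated bound for convex quadratic optimization, in terms of the extreme positive eigenvalues of the Hessian, fails for every nonzero singular Hessian. We also characterize the objectives for which tuning the step size to each instance gives a uniform error bound. The fixed-step classification extends to pairs of convex functions in arbitrary relative position, and to arbitrary nonexpansive operators under linear equality constraints, where rotations of the plane are the only new exception. The lower bounds rest on a rigidity property from quasiconformal geometry.
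\end{abstract}

\section{Introduction.}

Splitting methods solve a convex problem by iterating an operator that handles the objective and the constraints separately. Their speed depends on how well the residual of this operator measures the distance to its fixed points. We ask for which objectives that measure is reliable regardless of the constraints.

Let $\Gamma_0$ be the class of proper closed convex functions on $\R^n$. For $g\in\Gamma_0$ and $\gamma>0$, the proximal and reflector operators are
\[
\prox_{\gamma g}(z):=\argmin_x\{\gamma g(x)+\tfrac12\|x-z\|^2\},\qquad \refop_{\gamma g}:=2\prox_{\gamma g}-I .
\]
The Douglas--Rachford (DR) algorithm for minimizing $f+g$, with step size $\gamma$ and relaxation $\alpha\in(0,1)$, is the fixed-point iteration of
\begin{equation}\label{eq:DR}
F:=(1-\alpha)I+\alpha N,\qquad N:=\refop_{\gamma g}\circ\refop_{\gamma f}.
\end{equation}
For $\alpha=\frac12$ it is equivalent to the alternating direction method of multipliers (ADMM) for the splitting $x=y$. Our main interest is the problem
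\begin{equation}\label{eq:P}
\min\{g(x)+c\tr x: x\in X\},
\end{equation}
where $X$ is a nonempty polyhedron. Here $f$ is the indicator function $\delta_X$ and the linear term is attached to $g$. Writing $\Pi_X$ for the projection onto $X$ and $\refop_X:=2\Pi_X-I$, we get
\begin{equation}\label{eq:N}
N(w)=\refop_{\gamma g}(\refop_X(w)-\gamma c)-\gamma c .
\end{equation}

Suppose that the fixed-point set $\Fix_F$ is nonempty. The \emph{error-bound constant} $K(F)\in[0,\infty]$ is the infimum of all $K$ such that, for some $R>0$,
\begin{equation}\label{eq:EB}
\dist(w,\Fix_F)\le R\quad\text{implies}\quad \dist(w,\Fix_F)\le K\|F(w)-w\|.
\end{equation}
The \emph{linear rate} $r(F)\in[0,1]$ is the infimum of all $\rho>0$ such that, for some $C,R>0$,
\begin{equation}\label{eq:rate}
\dist(w,\Fix_F)\le R\quad\text{implies}\quad \dist(F^k(w),\Fix_F)\le C\rho^k\dist(w,\Fix_F)\ \text{ for all }k\ge0.
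\end{equation}
Both $R$ and $C$ may depend on the instance, which makes lower bounds on these quantities stronger.

Van Treek, Pe\~na, Vera and Zuluaga~\cite[Thms.~2 and~4]{TPVZ} show that~\eqref{eq:EB} yields
\begin{equation}\label{eq:EBrate}
r(F)\le\Big(1-\frac{1-\alpha}{\alpha K^2}\Big)^{1/2},
\end{equation}
and that $K(F)<\infty$ whenever $F$ is piecewise linear. This gives linear convergence on piecewise linear-quadratic (PLQ) problems, with no need for strong convexity. For linear optimization (LO), that is, for $g=0$, they obtain $K(F)\le1/(2\alpha)$ for all $X$ and $c$~\cite[Thm.~6]{TPVZ}. For quadratic optimization (QO), where $g(x)=\frac12x\tr Qx$, they state a bound that is also independent of $X$ and $c$~\cite[Thm.~7]{TPVZ}. For $\alpha=\frac12$ and $\gamma\lambda_{\max}(Q)=\frac12$ it gives $K(F)\le6\kappa^+(Q)$, where $\kappa^+(Q)$ is the ratio of the largest to the smallest positive eigenvalue. The QO bound, however, does not hold for singular $Q$.

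\begin{example}[A singular quadratic]\label{ex:QO}
Let $n=2$, $g(x)=\frac12x_1^2$, $c=0$ and $\alpha=\gamma=\frac12$. Let $X$ be the line spanned by $e=(\sin\theta,\cos\theta)$, where $0<\theta<\frac\pi2$. Then $\Fix_F=\{0\}$, and $F(te)=\prox_{\gamma g}(te)=t(\frac23\sin\theta,\cos\theta)$. Hence $K(F)\ge3/\sin\theta$, although $\kappa^+(Q)=1$.
\end{example}

The Hessian in Example~\ref{ex:QO} is flat in one direction and curved in another. One could hope to avoid this with an objective that is affine in some regions and strongly convex in the others, so that each instance locally resembles either an LO problem or a well-conditioned one. On the real line this works.

\begin{example}[The Huber function]\label{ex:huber}
Let $n=1$, with $g(x)=\frac12x^2$ for $|x|\le1$ and $g(x)=|x|-\frac12$ otherwise. For every interval $X$, the operator $N$ is piecewise linear with slopes in $\{\pm1,\pm q\}$, where $q=|1-\gamma|/(1+\gamma)$. Just outside the interval $\Fix_F$ the slope is not $1$. Thus $K(F)\le1/(\alpha(1-q))$ whenever $\Fix_F\neq\emptyset$.
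\end{example}

We show that Example~\ref{ex:huber} has no analogue in any dimension $n\ge2$, however irregular the regions are allowed to be.

\subsection*{Contributions.}

Assume from now on that $n\ge2$. Call $g$ \emph{trivial} if it is affine or its domain is a single point, and \emph{smooth} if it is real-valued with a Lipschitz gradient. Let $K^*(g)$ and $r^*(g)$ be the suprema of $K(F)$ and $r(F)$ over all polyhedra $X$ and vectors $c$ with $\Fix_F\ne\emptyset$, for fixed $\gamma$ and $\alpha$. Our main result (Theorem~\ref{thm:main}) is that every nontrivial $g\in\Gamma_0$ satisfies
\[
K^*(g)=\frac1{\alpha(1-\beta_g)}\qquad\text{and}\qquad r^*(g)=1-\alpha+\alpha\beta_g,
\]
where $\beta_g$ is the global Lipschitz constant of $\refop_{\gamma g}$. We have $\beta_g<1$ exactly when $g$ is strongly convex and smooth. Thus, without these two properties, the data-independent bound for LO extends to no nontrivial objective. The worst case does not require badly conditioned constraints. It is approached by half-spaces, and also by isometric copies of a cube.

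This result follows from a statement about pairs (Theorem~\ref{thm:pairs}). For nontrivial $f$ and $g$, the error-bound constant is bounded over all relative positions and linear terms if and only if one of the two functions is strongly convex and one of them is smooth. We determine the worst-case constant within a factor of $16$.

We then let the step size depend on the instance (Theorem~\ref{thm:tuned}). For nontrivial $g$, a uniform error bound is now possible exactly when a pointwise condition number $\kappa(g)$ is finite. If $g$ fails to be real-valued, differentiable and strictly convex, a single half-space constraint can make all choices of $\gamma$ and $\alpha$ arbitrarily slow at once. Table~\ref{tab:summary} summarizes these results. Finally, we replace $\refop_{\gamma g}$ by an arbitrary nonexpansive operator and consider linear equality constraints (Theorem~\ref{thm:general}). Exactly one new family of operators then has a uniform error bound, namely the rotations of the plane.

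\begin{table}[htb]
\centering\small
\begin{tabular}{lll}
\textbf{Objective $g$ on $\R^n$, $n\ge2$} & \textbf{Fixed step size} & \textbf{Tuned step size}\\
\toprule
Trivial & at most $1/(2\alpha)$ & at most $1/(2\alpha)$\\
Nontrivial, strongly convex and smooth & $1/(\alpha(1-\beta_g))$ & finite\\
Any other $g$ with $\kappa(g)<\infty$, e.g.\ $\|x\|^2+\|x\|^4$ & $\infty$ & finite\\
All remaining $g$, e.g.\ $\frac12x_1^2$ or $\|x\|_1$ & $\infty$ & $\infty$\\
\bottomrule
\end{tabular}
\caption{Worst-case error-bound constant for~\eqref{eq:P} over all polyhedra $X$ and vectors $c$.}
\label{tab:summary}
\end{table}

Our contribution lies in the lower bounds. That strong convexity and smoothness suffice goes back to Lions and Mercier~\cite{LM}. The factor $1-\alpha+\alpha\beta_g$ is due to Giselsson and Boyd~\cite{GB}, and the case where the two properties are split between $f$ and $g$ is treated in~\cite{G}; see also~\cite{DY,RTBG}. The tightness results in~\cite{GB,G,RTBG} exhibit a bad member of a class of functions or operators. We show that every nontrivial function is a bad member of its class, even for local bounds. Local analyses such as~\cite{RD,LFP,DLY} prove linear convergence with constants that depend on the instance, and for two subspaces the rate is the cosine of the Friedrichs angle~\cite{BBNPW}. Our two-dimensional computations are of the same kind as in~\cite{BBNPW}, and for quadratic objectives nothing more is needed.

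For a general convex function, one must also rule out higher-dimensional versions of Example~\ref{ex:huber}. We do so with known tools from quasiconformal geometry: Kovalev's theorem on quantitatively monotone maps~\cite{K}, preceded for gradients by Kovalev and Maldonado~\cite{KM}, and the fact that a nonconstant quasiregular map has a nonzero Jacobian determinant almost everywhere~\cite{Ri}. We include direct proofs of the cases we use. The planar case of Theorem~\ref{thm:general} also uses a theorem of J\"a\"askel\"ainen~\cite{J}. We are not aware of an earlier use of these tools in the analysis of splitting methods.

Section~\ref{sec:lin} derives lower bounds from a Jacobian at one fixed point, and Section~\ref{sec:rigid} proves the rigidity property. Section~\ref{sec:opt} combines the two for convex optimization. Section~\ref{sec:general} treats general nonexpansive operators, and Section~\ref{sec:final} discusses the scope of the results.

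\section{Lower bounds from linearization.}\label{sec:lin}

The following lemma needs differentiability at a single point only. The fixed point need not be isolated.

\begin{lemma}\label{lem:lin}
Let $N:\R^n\to\R^n$ be nonexpansive, $\alpha\in(0,1)$ and $F=(1-\alpha)I+\alpha N$. Suppose that $N$ is differentiable at $\bar w\in\Fix_F$, with Jacobian $T$. Then every positive singular value of $I-T$ is at least $1/(\alpha K(F))$. Moreover, every complex eigenvalue $\lambda\ne1$ of $T$ satisfies
\[
K(F)\ge\frac1{\alpha|1-\lambda|}\qquad\text{and}\qquad r(F)\ge|1-\alpha+\alpha\lambda|.
\]
\end{lemma}

\begin{proof}
Since $\|T\|\le1$, the matrices $T$ and $T\tr$ have the same fixed vectors. Hence $W:=\range(I-T)$ is the orthogonal complement of $\Null(I-T)$. It is invariant under $T$, and $\lambda$ is an eigenvalue of $T|_W$. The set $\Fix_F$ is convex, so differentiating along segments that start at $\bar w$ gives $\Fix_F\subseteq\bar w+W^\perp$. Consequently,
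\[
\dist(\bar w+u,\Fix_F)=\|u\|\quad\text{for all }u\in W.
\]
Apply~\eqref{eq:EB} to $\bar w+tu$, divide by $t$, and let $t\downarrow0$. This gives $\|u\|\le\alpha K\|(I-T)u\|$ on $W$, and therefore on its complexification. Both claims about $K(F)$ follow.

Let $T_\alpha:=(1-\alpha)I+\alpha T$. For fixed $k$ and $u\in W$ we have $F^k(\bar w+tu)=\bar w+tT_\alpha^ku+o(t)$. Thus~\eqref{eq:rate} implies $\|T_\alpha^ku\|\le C\rho^k\|u\|$ for all $k$, and the spectral radius of $T_\alpha|_W$ is at most $\rho$.
\end{proof}

\begin{remark}\label{rem:orbit}
If $N$ is piecewise linear, differentiability at $\bar w$ means that $N$ is affine near $\bar w$. Take $w_0=\bar w+u$, where $u\ne0$ is a small vector in the span of the real and imaginary parts of an eigenvector for $\lambda$. Then $\dist(F^k(w_0),\Fix_F)^{1/k}\to|1-\alpha+\alpha\lambda|$. For PLQ problems, our lower bounds on the rate are therefore realized by individual runs of the algorithm.
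\end{remark}

\section{Rigidity of monotone operators.}\label{sec:rigid}

\begin{definition}
Let $\eta\in(0,1]$. An operator $G:\R^n\to\R^n$ is \emph{$\eta$-monotone} if
\[
(G(y)-G(x))\tr(y-x)\ge\eta\,\|G(y)-G(x)\|\,\|y-x\|\quad\text{for all }x,y\in\R^n.
\]
\end{definition}

We will use the following \emph{averaging principle}. If the Jacobian of a Lipschitz operator $G$ lies almost everywhere (a.e.) in a closed convex set of matrices, then for all $x,y$ there is $\bar D$ in that set with $G(y)-G(x)=\bar D(y-x)$. To see this, mollify $G$, integrate along the segment, and pass to the limit. In particular, $G$ is $\eta$-monotone if its Jacobian lies a.e.\ in the closed convex cone
\[
\cC_\eta:=\{D\in\R^{n\times n}: u\tr Du\ge\eta\|D\|\|u\|^2\text{ for all }u\in\R^n\}.
\]

On the line, every nondecreasing function is $1$-monotone. In higher dimension the condition is far more restrictive. The next lemma is a special case of a theorem of Kovalev~\cite{K}.

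\begin{lemma}\label{lem:QS}
Let $n\ge2$, and let $G:\R^n\to\R^n$ be continuous and $\eta$-monotone. There is $H$, depending only on $\eta$, such that
\begin{equation}\label{eq:QS}
\|z-x\|\le3\|y-x\|\quad\text{implies}\quad\|G(z)-G(x)\|\le H\|G(y)-G(x)\|.
\end{equation}
If $G$ is not constant, it is a homeomorphism of $\R^n$ onto itself.
\end{lemma}

\begin{proof}
Put $k=\lceil4\pi/\eta\rceil$, $\epsilon=2^{-k}$ and $C=(2/\eta)^{k+1}$. We first show that
\begin{equation}\label{eq:short}
\|z-x\|\le\epsilon\|y-x\|\quad\text{implies}\quad\|G(z)-G(x)\|\le C\|G(y)-G(x)\|.
\end{equation}
We may assume that $x=0$, $G(0)=0$ and $z\neq0$. Suppose that $b$ and $a-b$ are nonzero and form an angle of at most $\eta/2$. The unit vector $u$ along $a-b$ is within $\eta/2$ of $b/\|b\|$, so
\begin{equation}\label{eq:step}
\|G(a)\|\ge u\tr G(a)\ge u\tr G(b)\ge\tfrac\eta2\|G(b)\|.
\end{equation}
Identify a plane containing $0$, $y$ and $z$ with $\mathbb C$, so that $y>0$ and $z$ has argument $-\psi$ with $\psi\in[0,\pi]$. Multiplication by $\zeta:=1+e^{2i\psi/k}$ moves a point $b$ in a direction that forms the angle $2\psi/k\le\eta/2$ with $b$. It increases the argument of $b$ by $\psi/k$ and at most doubles its length. Hence $\zeta^kz\in(0,y]$. Applying~\eqref{eq:step} along $z,\zeta z,\dots,\zeta^kz,y$ proves~\eqref{eq:short}.

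Next, fix $h=y-x$ and let $\Delta(p):=\|G(p+h)-G(p)\|$. For $\|v\|\le\epsilon\|h\|$, apply~\eqref{eq:short} at both ends of the segment $[p,p+h]$. This gives
\[
\|G(p+v)-G(p)\|\le C\Delta(p)\qquad\text{and}\qquad\Delta(p+v)\le(1+2C)\Delta(p).
\]
Moving from $x$ to $z$ in $3/\epsilon$ equal steps yields~\eqref{eq:QS} with $H=C\sum_{0\le j<3/\epsilon}(1+2C)^j$.

If $G(x)=G(y)$ for some $x\ne y$, repeated use of~\eqref{eq:QS} shows that $G$ is constant. Otherwise $G$ is injective. Fix a unit vector $e$ and let $\chi(t):=e\tr(G(te)-G(0))$. Then $\chi$ is nondecreasing, $\chi(1)>0$, and
\[
\chi(2t)-\chi(t)\ge\eta\|G(2te)-G(te)\|\ge\tfrac\eta H\|G(te)-G(0)\|\ge\tfrac\eta H\chi(t)\quad\text{for }t>0.
\]
Thus $\|G(y)-G(0)\|\ge\chi(\|y\|)/H\to\infty$ as $\|y\|\to\infty$. The range of $G$ is therefore closed. By invariance of domain $G$ is an open map, so it is a homeomorphism onto $\R^n$.
\end{proof}

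Now we show that an operator cannot alternate between being constant and being strongly monotone. The same conclusion follows from the theory of quasiregular maps~\cite{Ri}.

\begin{lemma}[Rigidity]\label{lem:rigid}
Let $n\ge2$ and $m>0$. Let $G:\R^n\to\R^n$ be nonexpansive, and suppose that its Jacobian $D$ satisfies, at almost every point,
\[
D=0\qquad\text{or}\qquad u\tr Du\ge m\|u\|^2\ \text{ for all }u\in\R^n.
\]
Then $G$ is constant or the second alternative holds a.e.
\end{lemma}

\begin{proof}
We may assume that $m\le1$ and that $G$ is not constant. Since $D\in\cC_m$ a.e., Lemma~\ref{lem:QS} applies, and $G$ is injective. Let $E$ be the set where the second alternative holds. Fix a ball $B$ of radius $t$, and put $\tau:=\vol(E\cap B)/\vol(B)$.

Let $B'$ be the concentric ball of radius $t/2$, and let $\|h\|=t/2$. By Fubini's theorem,
\[
\int_{B'}\|G(z+h)-G(z)\|\,dz\le\|h\|\int_B\|D\|\le\tfrac t2\,\tau\vol(B).
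\]
Hence some $z\in B'$ satisfies $\|G(z+h)-G(z)\|\le2^{n-1}\tau t$. Injectivity gives $\tau>0$. Every point of $B$ is within $3\|h\|$ of $z$, so~\eqref{eq:QS} places $G(B)$ in a ball of radius $2^{n-1}H\tau t$. On the other hand, $|\det D|\ge m^n$ on $E$. By the area formula,
\[
m^n\tau\vol(B)\le\int_B|\det D|=\vol(G(B))\le(2^{n-1}H\tau)^n\vol(B).
\]
As $n\ge2$ and $\tau>0$, this bounds $\tau$ below by a positive constant independent of $B$. By the Lebesgue density theorem, the complement of $E$ is a null set.
\end{proof}

\section{Convex optimization.}\label{sec:opt}

\subsection{Preliminaries.}

We use standard facts from~\cite{BC}. Each $z\in\R^n$ can be written uniquely as $z=x+\gamma v$ with $v\in\partial g(x)$, and then $\prox_{\gamma g}(z)=x$ and $\refop_{\gamma g}(z)=x-\gamma v$. It follows that the operator~\eqref{eq:DR} satisfies
\begin{equation}\label{eq:fix}
\Fix_F=\{x+\gamma v: v\in\partial f(x),\ -v\in\partial g(x)\}.
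\end{equation}
We call an instance \emph{solvable} if this set is nonempty. This does not depend on $\gamma$ or $\alpha$.

Let $\mu_g\in[0,\infty]$ be the supremum of all $\mu\ge0$ such that $g-\frac\mu2\|\cdot\|^2$ is convex. Let $L_g\in[0,\infty]$ be the Lipschitz constant of $\nabla g$, with $L_g=\infty$ if $g$ is not smooth. Then $g$ is nontrivial if and only if $\mu_g<\infty$ and $L_g>0$. Equivalently, neither $\prox_{\gamma g}$ nor $I-\prox_{\gamma g}$ is constant.

The operator $\prox_{\gamma g}$ is the gradient of the conjugate of $\gamma g+\frac12\|\cdot\|^2$. It is differentiable a.e., and its Jacobian is symmetric wherever it exists. By the duality between strong convexity and smoothness~\cite[Thm.~18.15]{BC}, the Lipschitz constants of $\prox_{\gamma g}$ and of $I-\prox_{\gamma g}=\prox_{(\gamma g)^*}$ are $1/(1+\gamma\mu_g)$ and $1-1/(1+\gamma L_g)$. Put $\varphi(t):=(1-t)/(1+t)$, with $\varphi(\infty)=-1$. The Jacobian $M$ of $\refop_{\gamma g}$ thus has its spectrum in $[a_g,b_g]$ wherever it exists, where
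\begin{equation}\label{eq:ab}
a_g:=\varphi(\gamma L_g)=\essinf\lambda_{\min}(M),\qquad b_g:=\varphi(\gamma\mu_g)=\esssup\lambda_{\max}(M).
\end{equation}
The Lipschitz constant of $\refop_{\gamma g}$ is $\beta_g=\max\{b_g,-a_g\}$.

The Jacobians $M=\pm I$ are harmless: they are what makes the LO bound possible. Rigidity shows that the extremes in~\eqref{eq:ab} can be approached without them.

\begin{proposition}\label{prop:extreme}
Let $n\ge2$, let $g\in\Gamma_0$ be nontrivial, and let $\epsilon>0$. At some point, $\refop_{\gamma g}$ has a Jacobian $M\ne I$ with $\lambda_{\max}(M)>b_g-\epsilon$. At some point, it has a Jacobian $M\ne-I$ with $\lambda_{\min}(M)<a_g+\epsilon$.
\end{proposition}

\begin{proof}
Suppose that the first claim fails. Then the Jacobian of $G:=I-\prox_{\gamma g}=\frac12(I-\refop_{\gamma g})$ is a.e.\ either $0$ or at least $\frac12(1-b_g+\epsilon)I$. Since $G$ is not constant, Lemma~\ref{lem:rigid} gives $\lambda_{\max}(M)\le b_g-\epsilon$ a.e., contrary to~\eqref{eq:ab}. For the second claim, argue in the same way with $G=\prox_{\gamma g}$.
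\end{proof}

\subsection{ADMM/DR for pairs of convex functions.}

A \emph{placement} of the pair $(f,g)$ is a pair
\[
\tilde f(x)=f(U\tr(x-d)),\qquad\tilde g(x)=g(x)+c\tr x,
\]
where $U$ is orthogonal and $c,d\in\R^n$. Let $K^*(f,g)$ and $r^*(f,g)$ be the suprema of $K(F)$ and $r(F)$ over all solvable placements.

\begin{theorem}\label{thm:pairs}
Let $n\ge2$, let $f,g\in\Gamma_0$ be nontrivial, and fix $\gamma>0$ and $\alpha\in(0,1)$. With $\sigma:=\max\{a_fa_g,b_fb_g\}$,
\begin{equation}\label{eq:sigma}
K^*(f,g)\ge\frac1{\alpha(1-\sigma)}\qquad\text{and}\qquad r^*(f,g)\ge|1-\alpha+\alpha\sigma|.
\end{equation}
Moreover, with $\mu:=\max\{\mu_f,\mu_g\}$, $L:=\min\{L_f,L_g\}$ and $\Lambda:=\max\{1,1/(\gamma\mu),\gamma L\}\in[1,\infty]$,
\begin{equation}\label{eq:Lambda}
\frac{\Lambda}{4\alpha}\le K^*(f,g)\le\frac{4\Lambda}\alpha .
\end{equation}
Each of the conditions $K^*(f,g)<\infty$ and $r^*(f,g)<1$ is equivalent to $\mu>0$ and $L<\infty$.
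\end{theorem}

For the proof, we first show that any two Jacobians can be made to meet at a fixed point, at any angle. Let $O_\theta$ denote the rotation of $\R^2$ by $\theta$.

\begin{lemma}\label{lem:place}
Let $v_f\in\partial f(x_f)$ and $v_g\in\partial g(x_g)$. Suppose that $\refop_{\gamma f}$ and $\refop_{\gamma g}$ have Jacobians $M_f$ and $M_g$ at $x_f+\gamma v_f$ and $x_g+\gamma v_g$. Choose two orthonormal eigenvectors of $M_f$, with eigenvalues $p_1,p_2$, and two of $M_g$, with eigenvalues $q_1,q_2$. For every $\theta$ there is a placement whose operator $N$ is differentiable at some fixed point, with a Jacobian that acts on an invariant plane as
\[
T_\theta:=\diag(q_1,q_2)\,O_\theta\diag(p_1,p_2)\,O_\theta\tr .
\]
The placement depends only on $x_f,v_f,x_g,v_g$, the chosen eigenvectors and $\theta$. Furthermore,
\begin{equation}\label{eq:det}
\det(I-T_\theta)=(1-p_1q_1)(1-p_2q_2)+(p_1-p_2)(q_1-q_2)\sin^2\theta .
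\end{equation}
\end{lemma}

\begin{proof}
Let $U$ map the eigenvectors of $M_f$ to those of $M_g$, rotated by $\theta$ in their plane. Put $d=x_g-Ux_f$, $c=-Uv_f-v_g$ and $\bar w=x_g+\gamma Uv_f$. We have
\[
\refop_{\gamma\tilde f}(w)=d+U\refop_{\gamma f}(U\tr(w-d)),\qquad\refop_{\gamma\tilde g}(z)=\refop_{\gamma g}(z-\gamma c)-\gamma c .
\]
Here $U\tr(\bar w-d)=x_f+\gamma v_f$, and then $\refop_{\gamma\tilde f}(\bar w)-\gamma c=x_g+\gamma v_g$. Therefore $N(\bar w)=\bar w$, and the Jacobian of $N$ at $\bar w$ is $M_gUM_fU\tr$. Finally, $T_\theta$ has determinant $p_1p_2q_1q_2$ and trace $p_1q_1+p_2q_2-(p_1-p_2)(q_1-q_2)\sin^2\theta$, which gives~\eqref{eq:det}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pairs}]
We claim that the matrices $T_\theta$ of Lemma~\ref{lem:place} can be chosen to have eigenvalues $\lambda\ne1$ arbitrarily close to $b_fb_g$. Since $f$ and $g$ are nontrivial, $b_f,b_g>-1$. For small $\epsilon>0$, take $M_f$ and $M_g$ from the first part of Proposition~\ref{prop:extreme}. Let $p_1,q_1$ be their largest eigenvalues and $p_2,q_2$ their smallest. Then $p_1,q_1>-1$ are within $\epsilon$ of $b_f,b_g$, and $p_2,q_2<1$.

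If $p_1q_1\ne1$, take $\theta=0$ and $\lambda=p_1q_1$. Otherwise $p_1=q_1=1$, and~\eqref{eq:det} becomes
\[
\det(I-T_\theta)=(1-p_2)(1-q_2)\sin^2\theta .
\]
For small $\theta>0$ this is nonzero, and it tends to $0$ with $\theta$. So $T_\theta$ has an eigenvalue that tends to $1$ and differs from $1$. This proves the claim. The same argument, applied to $-M_f$ and $-M_g$ with the second part of Proposition~\ref{prop:extreme}, works for $a_fa_g$. Lemma~\ref{lem:lin} now gives~\eqref{eq:sigma}.

For $s,t\ge0$ we have $1-\varphi(s)\varphi(t)\le2(s+t)$, and also $\varphi(1/t)=-\varphi(t)$. Hence $1-b_fb_g\le4\gamma\mu$ and $1-a_fa_g\le4/(\gamma L)$. Together with $1-\sigma\le2$, this gives the lower bound in~\eqref{eq:Lambda}.

For the upper bound, assume that $\Lambda<\infty$. Placements do not change $\mu$ or $L$, so it suffices to treat a solvable pair $(f,g)$ itself. Fix $w\in\R^n$ and $\bar w\in\Fix_F$, and let $x$ and $y$ be the differences between the values at $w$ and at $\bar w$ of $\prox_{\gamma f}$ and of $\prox_{\gamma g}\circ\refop_{\gamma f}$, respectively. Put
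\[
u:=w-\bar w-x,\qquad s:=x-y,\qquad v:=s-u .
\]
Then $u$ and $v$ are the corresponding differences of subgradients of $\gamma f$ and $\gamma g$, and $w-N(w)=2s$. The two terms of
\[
S:=u\tr x+v\tr y=s\tr(w-\bar w)-\|s\|^2
\]
are nonnegative. Strong convexity gives $\min\{\|x\|,\|y\|\}^2\le\Lambda S$, and smoothness gives $\min\{\|u\|,\|v\|\}^2\le\Lambda S$. Thus $\|x\|$ and $\|u\|$ are both at most $\sqrt{\Lambda S}+\|s\|$, and
\[
\|w-\bar w\|^2\le8(\Lambda S+\|s\|^2)\le8\Lambda\,s\tr(w-\bar w).
\]
It follows that $\|w-\bar w\|\le8\Lambda\|s\|=(4\Lambda/\alpha)\|F(w)-w\|$.

Finally, if $\Lambda<\infty$, then $r^*(f,g)<1$ by~\eqref{eq:EBrate}. If $\Lambda=\infty$, then $\sigma=1$, and $r^*(f,g)=1$ by~\eqref{eq:sigma}.
\end{proof}

\subsection{ADMM/DR under linear constraints.}

When $f$ is an indicator function, the lower bound~\eqref{eq:sigma} is exact.

\begin{theorem}\label{thm:main}
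Let $n\ge2$ and $g\in\Gamma_0$, and fix $\gamma>0$ and $\alpha\in(0,1)$.
\begin{enumerate}[label=(\roman*)]
\item If $g$ is trivial, then $K^*(g)\le1/(2\alpha)$.
\item If $g$ is nontrivial, then
\[
K^*(g)=\frac1{\alpha(1-\beta_g)},\qquad r^*(g)=1-\alpha+\alpha\beta_g,\qquad\beta_g=\max\{\varphi(\gamma\mu_g),-\varphi(\gamma L_g)\}.
\]
The same suprema are obtained when $X$ ranges over the isometric copies of any one nonempty closed convex set other than a point or $\R^n$.
\end{enumerate}
Consequently, each of the conditions $K^*(g)<\infty$ and $r^*(g)<1$ holds if and only if $g$ is trivial, or strongly convex and smooth.
\end{theorem}

\begin{proof}
(ii) Let $f$ be the indicator function of a nonempty closed convex set other than a point or $\R^n$, for instance a half-space. Then $f$ is nontrivial, with $\mu_f=0$ and $L_f=\infty$. Thus $b_f=1$, $a_f=-1$ and $\sigma=\beta_g$, and~\eqref{eq:sigma} gives the lower bounds. Conversely, $N$ is $\beta_g$-Lipschitz for every closed convex $X$. Hence $F$ is $(1-\alpha+\alpha\beta_g)$-Lipschitz, and $\alpha(1-\beta_g)\|w-\bar w\|\le\|F(w)-w\|$ for all $\bar w\in\Fix_F$.

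(i) The affine case is~\cite[Thm.~6]{TPVZ}; we give a short proof of both cases. Let $\dist(w,\Fix_F)\le R$, so that $\|F(w)-w\|\le2R$. Put $x=\Pi_X(w)$. Then $\nu:=w-x$ lies in the normal cone $\mathcal N_X(x)$.

If $g$ is affine, absorb it into $c$. Then $w-F(w)=2\alpha(\nu+\gamma c)$. A polyhedron has finitely many normal cones, all closed, so $-\gamma c\in\mathcal N_X(x)$ when $R$ is small. Then $x-\gamma c$ is a fixed point at distance $\|\nu+\gamma c\|$ from $w$.

If the domain of $g$ is $\{p\}$, solvability gives $p\in X$, and $w-F(w)=2\alpha(x-p)$. When $R$ is small, every constraint active at $x$ is active at $p$, so $\nu\in\mathcal N_X(p)$. Then $p+\nu$ is a fixed point at distance $\|x-p\|$ from $w$.

The last assertion follows from (i), (ii) and~\eqref{eq:EBrate}.
\end{proof}

\begin{corollary}[Quadratic optimization]\label{cor:QO}
Let $n\ge2$ and $g(x)=\frac12x\tr Qx$, with $Q\neq0$ positive semidefinite. If $Q$ is singular, then $K^*(g)=\infty$ and $r^*(g)=1$ for all $\gamma$ and $\alpha$. If $Q$ is nonsingular, $\alpha=\frac12$ and $\gamma\lambda_{\max}(Q)=\frac12$, then
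\[
K^*(g)=2\kappa^+(Q)+1\qquad\text{and}\qquad r^*(g)=1-\frac1{2\kappa^+(Q)+1}.
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $\mu_g=\lambda_{\min}(Q)$ and $L_g=\lambda_{\max}(Q)$.
\end{proof}

\begin{remark}
The bound in~\cite[Thm.~7]{TPVZ} thus fails for every singular $Q\ne0$. Its proof passes from $r\ge\rank(Q)$ to $\lambda_r(Q)\ge\lambda^+_{\min}(Q)$, where $r$ is the rank of a linear piece of $I-F$ and $\lambda_r(Q)$ is the $r$-th largest eigenvalue. When $r>\rank(Q)$, as in Example~\ref{ex:QO}, we have $\lambda_r(Q)=0$. The linear convergence of each individual QO instance, proved in~\cite{TPVZ}, is not affected.
\end{remark}

\subsection{ADMM/DR with a tuned step size.}

Next, the step size is chosen with full knowledge of the instance. Fix $\alpha$ and define
\[
K^\sharp(g):=\sup_{X,c}\ \inf_{\gamma>0}K(F),
\]
where the supremum is over the solvable instances of~\eqref{eq:P}. The relaxation only contributes a factor, because $\alpha K(F)$ does not depend on $\alpha$.

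\begin{definition}[Pointwise condition number]
Let $g$ be real-valued, differentiable and strictly convex. For $\bar x\in\R^n$, write $\Delta x=x-\bar x$ and $\Delta v=\nabla g(x)-\nabla g(\bar x)$, and let
\[
\mu(\bar x):=\liminf_{x\to\bar x}\frac{\Delta v\tr\Delta x}{\|\Delta x\|^2},\qquad L(\bar x):=\limsup_{x\to\bar x}\frac{\|\Delta v\|^2}{\Delta v\tr\Delta x}.
\]
Put $\kappa(\bar x):=L(\bar x)/\mu(\bar x)$ if $\mu(\bar x)>0$ and $L(\bar x)<\infty$, and $\kappa(\bar x):=\infty$ otherwise. Let $\kappa(g):=\sup_{\bar x}\kappa(\bar x)$. For all other $g\in\Gamma_0$, put $\kappa(g):=\infty$.
\end{definition}

If $g$ has a positive definite Hessian at $\bar x$, then $\kappa(\bar x)$ is its condition number.

\begin{theorem}\label{thm:tuned}
Let $n\ge2$, and let $g\in\Gamma_0$ be nontrivial.
\begin{enumerate}[label=(\roman*)]
\item Suppose that $g$ fails to be real-valued, differentiable and strictly convex. Then for every $\epsilon>0$ there is a solvable instance of~\eqref{eq:P}, with $X$ a half-space, such that
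\[
K(F)\ge1/\epsilon\quad\text{and}\quad r(F)\ge1-\epsilon\qquad\text{for all }\gamma>0\text{ and }\alpha\in(0,1).
\]
\item $K^\sharp(g)<\infty$ if and only if $\kappa(g)<\infty$. In that case $K^\sharp(g)\le(1+\sqrt{\kappa(g)})/\alpha$.
\item If $g$ has a positive definite Hessian at every point, then $K^\sharp(g)=(1+\sqrt{\kappa(g)})/(2\alpha)$.
\end{enumerate}
\end{theorem}

The proof is based on the following alternative.

\begin{lemma}\label{lem:alt}
Let $n\ge2$, and let $g\in\Gamma_0$ be nontrivial. Then the conclusion of Theorem~\ref{thm:tuned}(i) holds, or else $g$ is real-valued, differentiable and strictly convex, and $\nabla g$ is an $\eta$-monotone homeomorphism of $\R^n$ for some $\eta>0$.
\end{lemma}

\begin{proof}
Let $P:=\prox_g$ have Jacobian $D$ at $z=\bar x+\bar v$, where $\bar v\in\partial g(\bar x)$. Write the eigenvalues of $D$ as $1/(1+h)$ with $h\in[0,\infty]$, and let $h_1$ and $h_2$ be the smallest and the largest $h$.

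For any $\gamma>0$, the map $\Psi:=P+\gamma(I-P)$ is a bijection with Lipschitz inverse $\prox_{\gamma g}+\gamma^{-1}(I-\prox_{\gamma g})$. Its Jacobian at $z$ is invertible, and $\prox_{\gamma g}=P\circ\Psi^{-1}$. So $\refop_{\gamma g}$ is differentiable at $\Psi(z)=\bar x+\gamma\bar v$. Its Jacobian has the same eigenvectors as $D$, with eigenvalues $\varphi(\gamma h)$.

Apply Lemma~\ref{lem:place} to the indicator function $f$ of $\{x:x_n\le0\}$, with $x_f=0$, $v_f=e_n$, $(p_1,p_2)=(1,-1)$ and $q_j=\varphi(\gamma h_j)$. The resulting half-space and linear term do not depend on $\gamma$. If $h_1<h_2$ and $0<\theta<\frac\pi2$, then~\eqref{eq:det} gives
\[
0<\det(I-T_\theta)=(1-q_1)(1+q_2)+2(q_1-q_2)\sin^2\theta\le4h_1/h_2+4\sin^2\theta .
\]
For every $\gamma$, therefore, $T_\theta$ has an eigenvalue $\lambda\ne1$ with $|1-\lambda|\le2(h_1/h_2+\sin^2\theta)^{1/2}$. If $h_1/h_2$ can be made arbitrarily small at points with $h_1<h_2$, Lemma~\ref{lem:lin} yields the first alternative.

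Otherwise there is $m\in(0,1]$ such that, wherever $D$ exists, $h_1=h_2$ or $h_1/h_2\ge m$. Then both $D$ and $I-D$ lie in $\cC_m$. Since $P$ and $I-P$ are not constant, Lemma~\ref{lem:QS} shows that both are homeomorphisms of $\R^n$. So is $\partial g=(I-P)\circ P^{-1}$. Hence $g$ is real-valued, differentiable and strictly convex.

Finally, let $\Delta x$ and $\Delta v$ be the increments of $P$ and $I-P$ along an increment $\Delta z$. By the averaging principle, $\Delta x=\bar D\Delta z$ and $\Delta v=(I-\bar D)\Delta z$, where $\bar D$ is symmetric and $\bar D,I-\bar D\in\cC_m$. These two matrices commute, so
\[
\Delta v\tr\Delta x\ge\lambda_{\min}(\bar D)\,\lambda_{\min}(I-\bar D)\,\|\Delta z\|^2\ge m^2\|\Delta x\|\,\|\Delta v\|.
\]
That is, $\nabla g$ is $m^2$-monotone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tuned}]
Part (i) is immediate from Lemma~\ref{lem:alt}. For the remaining parts we may assume that $g$ is real-valued, differentiable and strictly convex, since otherwise $K^\sharp(g)=\kappa(g)=\infty$. By~\eqref{eq:fix}, a solvable instance has a unique solution $\bar x$ and a unique fixed point $\bar w$. Given $w$, put
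\[
x:=\prox_{\gamma g}(\refop_X(w)-\gamma c),\qquad y:=x-\bar x,\qquad v:=\gamma(\nabla g(x)-\nabla g(\bar x)).
\]
By~\eqref{eq:N},
\begin{equation}\label{eq:yv}
\refop_X(w)-\refop_X(\bar w)=y+v\qquad\text{and}\qquad N(w)-\bar w=y-v .
\end{equation}

(ii) Suppose that $\kappa(g)<\infty$. Choose $\gamma=(\mu(\bar x)L(\bar x))^{-1/2}$ and any $k>\sqrt{\kappa(\bar x)}$. For $w$ near $\bar w$ we have $k\,y\tr v\ge\max\{\|y\|^2,\|v\|^2\}$, so $\|y+v\|^2\le2(k+1)y\tr v$. Hence
\[
\|N(w)-\bar w\|^2=\|y+v\|^2-4y\tr v\le\Big(1-\frac2{k+1}\Big)\|w-\bar w\|^2.
\]
This gives $\|w-N(w)\|\ge\|w-\bar w\|/(k+1)$, and thus $\alpha K(F)\le k+1$.

Conversely, suppose that $\alpha K^\sharp(g)<K_0<\infty$. By Lemma~\ref{lem:alt}, $\nabla g$ is an $\eta$-monotone homeomorphism. Let $H$ be its constant from Lemma~\ref{lem:QS}. Fix any $\bar x$, and take $X=\{x:x_n\le\bar x_n\}$ and $c=-\nabla g(\bar x)-e_n$. Choose $\gamma$ with $\alpha K(F)<K_0$. Near $\bar w=\bar x+\gamma e_n$, the operator $\refop_X$ is affine with linear part $S=I-2e_ne_n\tr$. Every $x$ near $\bar x$ therefore arises in~\eqref{eq:yv}, from $w=\bar w+S(y+v)$, and then
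\[
w-N(w)=2(v-v_ne_n)-2y_ne_n .
\]
Since $y\tr v\ge0$, the error bound gives
\[
\max\{\|y\|,\|v\|\}\le\|y+v\|\le2K_0\big(\|v-v_ne_n\|^2+y_n^2\big)^{1/2}.
\]
Consider the sphere $\|y\|=t$ for small $t>0$. At $y=te_1$ we obtain $t\le2K_0\|v\|$. Because $\nabla g$ is a homeomorphism, the curve $s\mapsto(\nabla g)^{-1}(\nabla g(\bar x)+se_n)$, $s\ge0$, crosses this sphere. At a crossing, $v$ is parallel to $e_n$ and we obtain $\|v\|\le2K_0t$. By~\eqref{eq:QS}, the values of $\|v\|$ on the sphere differ by a factor of at most $H$. Thus $\|y\|\le2K_0H\|v\|$ and $\|v\|\le2K_0H\|y\|$ for all $x$ near $\bar x$, and
\[
y\tr v\ge\eta\|y\|\|v\|\ge\frac\eta{2K_0H}\max\{\|y\|^2,\|v\|^2\}.
\]
It follows that $\kappa(\bar x)\le(2K_0H/\eta)^2$, a bound independent of $\bar x$.

(iii) Let $h_1\le h_2$ be the extreme eigenvalues of the Hessian at $\bar x$. At $\bar x+\gamma\nabla g(\bar x)$, the Jacobian of $\refop_{\gamma g}$ has norm
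\[
\beta(\gamma):=\max\{\varphi(\gamma h_1),-\varphi(\gamma h_2)\}<1.
\]
By~\eqref{eq:yv}, every instance with solution $\bar x$ satisfies $\alpha K(F)\le1/(1-\beta(\gamma))$. The half-space instance from the proof of Lemma~\ref{lem:alt} with $\theta=0$ has solution $\bar x$, and $T_0=\diag(\varphi(\gamma h_1),-\varphi(\gamma h_2))$. By Lemma~\ref{lem:lin}, it attains this bound for every $\gamma$. Finally, $1/(1-\beta(\gamma))$ is minimized at $\gamma=(h_1h_2)^{-1/2}$, where it equals $\frac12(1+\sqrt{h_2/h_1})$.
\end{proof}

\begin{remark}
A real-valued, differentiable and strictly convex PLQ function has a positive definite Hessian on each of its finitely many full-dimensional pieces. It is therefore strongly convex and smooth. Within the PLQ class, tuning the step size thus adds no objective to the list in Theorem~\ref{thm:main}.
\end{remark}

\section{General nonexpansive operators.}\label{sec:general}

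We now replace the reflector of $g$ by an arbitrary nonexpansive operator $\Phi$. This covers DR for monotone variational inequalities, and plug-and-play schemes with a firmly nonexpansive denoiser. For an affine subspace $X$ and a vector $c$, let
\begin{equation}\label{eq:Ngen}
F=(1-\alpha)I+\alpha N,\qquad N(w)=\Phi(\refop_X(w)-c)-c .
\end{equation}
In the plane we use the following result of J\"a\"askel\"ainen~\cite{J} on the reduced Beltrami equation. \emph{If $\phi\in W^{1,2}_{\mathrm{loc}}(\mathbb C)$ satisfies $|\phi_{\bar z}|\le k\,|\operatorname{Im}\phi_z|$ a.e.\ for some $k<1$, then $\phi_z$ is constant or $\operatorname{Im}\phi_z\ne0$ a.e.}

\begin{theorem}\label{thm:general}
Let $n\ge2$ and $\alpha\in(0,1)$, and let $\Phi:\R^n\to\R^n$ be nonexpansive. The constants $K(F)$ of the operators~\eqref{eq:Ngen} are bounded over all affine subspaces $X$ and vectors $c$ with $\Fix_F\neq\emptyset$ if and only if one of the following holds:
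\begin{enumerate}[label=(\roman*)]
\item $\Phi$ has Lipschitz constant less than $1$;
\item $\Phi(z)=z+d$ or $\Phi(z)=-z+d$ for some $d\in\R^n$;
\item $n=2$ and $\Phi(z)=O_\psi z+d$ for some angle $\psi$ and some $d\in\R^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a linear subspace $V$, let $S_V:=2\Pi_V-I$. Case (i) is sufficient as in Theorem~\ref{thm:main}. In cases (ii) and (iii), $N$ is affine, and its linear part $T$ is a symmetric orthogonal matrix or one of $\pm O_\psi$. The positive singular values of $I-T$ then belong to a fixed finite set, which gives a uniform bound.

Conversely, suppose that $\alpha K(F)\le K_0$ for all instances. Let $\Phi$ have Jacobian $M$ at $z$, and write $z=x+v$ and $\Phi(z)=x-v$. For $X=x+V$ and $c=-v$, the point $x$ is fixed and $N$ has Jacobian $MS_V$ there. By Lemma~\ref{lem:lin},
\begin{equation}\label{eq:gap}
\text{for every subspace $V$, no singular value of $I-MS_V$ lies in $(0,1/K_0)$.}
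\end{equation}

First let $\|M\|<1$. Choose unit vectors with $Mu=\|M\|u'$, and $V$ with $S_Vu'=u$. Then $\|M\|$ is an eigenvalue of $MS_V$, so $\|M\|\le1-1/K_0$.

Next let $\|M\|=1$ and $M\ne\pm I$. We show that $n=2$ and $M$ is a rotation. The nullity of $I-MS_V$ is the dimension of
\[
Z(V):=\{u:Mu=S_Vu\}=\{u:u+Mu\in V,\ u-Mu\in V^\perp\}.
\]
By~\eqref{eq:gap}, this nullity is locally constant in $V$. As Grassmannians are connected, it depends only on $\dim V$.

Let $E:=\Null(I-M)$, which is orthogonal to $\range(I-M)$. If $0\ne a\in E$, then $Z(a^\perp)=E\cap a^\perp$. If $0\ne a\in E^\perp$, then $Z(a^\perp)\supseteq E$. Since $E\ne\R^n$, comparing dimensions gives $E=\{0\}$. Now pick $u\ne0$ with $\|Mu\|=\|u\|$. Then $u\in Z((u-Mu)^\perp)$, and so $Z(a^\perp)\ne\{0\}$ for every $a\ne0$. As $I-M$ is invertible, $Z(a^\perp)$ is then spanned by $(I-M)^{-1}a$. The matrix $M$ preserves the norm of every vector in $Z(a^\perp)$, so $M$ is orthogonal. Condition~\eqref{eq:gap} also holds for $-M$, because $S_{V^\perp}=-S_V$. Hence $I+M$ is invertible too.

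The matrix $A:=(I-M)(I+M)^{-1}$ is therefore skew-symmetric and invertible, and $I+M$ maps $Z(V)$ onto $\{y\in V:Ay\perp V\}$. For $V$ spanned by independent vectors $y$ and $y'$, this space has dimension $2$ if $y'\perp Ay$, and dimension $0$ otherwise. Both cases occur when $n\ge3$. So $n=2$ and $M=O_\psi$. Taking $V=\R^2$ and $V=\{0\}$ in~\eqref{eq:gap} gives $|1\pm e^{i\psi}|\ge1/K_0$.

These bounds show that both operators $\frac12(I\pm\Phi)$ satisfy the hypothesis of Lemma~\ref{lem:rigid}. Assume that (ii) fails. Then neither is constant, so both are strongly monotone and $M\ne\pm I$ a.e. If $\|M\|\le1-1/K_0$ a.e., we are in case (i).

It remains to consider the case where $n=2$ and $M$ is a rotation on a set of positive measure. The operator $P:=\frac12(I+\Phi)$ is a bi-Lipschitz bijection, so $B:=P^{-1}-I$ is Lipschitz, with Jacobian $A=(I-M)(I+M)^{-1}$ a.e. For $y=(I+M)u$ we have $y\tr Ay=\|u\|^2-\|Mu\|^2$. The eigenvalues $s_1\ge s_2$ of the symmetric part of $A$ thus vanish where $M$ is a rotation, and lie in a fixed compact subset of $(0,\infty)$ elsewhere. In complex notation, $\phi:=iB$ satisfies $\operatorname{Im}\phi_z=\frac12(s_1+s_2)$ and $|\phi_{\bar z}|=\frac12(s_1-s_2)$, so J\"a\"askel\"ainen's theorem applies. Since $\operatorname{Im}\phi_z=0$ on a set of positive measure, $\phi_z$ is a real constant and $\phi_{\bar z}=0$. Then $B$ is affine, hence so is $\Phi$, and we are in case (iii).
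\end{proof}

\section{Final Remarks.}\label{sec:final}

It is suggested in~\cite{TPVZ} that one can scale the variables of a QO problem to improve $\kappa^+(Q)$ without regard to the constraints. For nonsingular $Q$ this is justified by Corollary~\ref{cor:QO}, as far as the error-bound constant and the rate are concerned. For singular $Q\neq0$ it is not. An invertible change of variables preserves both the rank of $Q$ and the family of half-spaces. By Theorem~\ref{thm:tuned}, no scaling computed from $Q$ alone then gives a uniform rate, even if the step size is tuned afterwards.

Our results concern the worst case over the orientation of the constraints and over the linear term, with parameters that stay constant during a run. They do not exclude uniform bounds for constraints with a fixed orientation, such as axis-parallel boxes, or for step sizes that change from one iteration to the next.

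\end{document}
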